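# Chain Graph Models as Exact Equilibria of a Single Feedback Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The causal reading of a chain graph rests on a nested generating process: each chain component is run to equilibrium and frozen before its children are started. We show that for finite state spaces the nesting can be removed. Every strictly positive chain graph distribution is the exact equilibrium of one time-homogeneous ergodic process in which all variables keep changing at finite rates. Each change is an ordinary Gibbs update, timed by a finite-state clock which watches only the variable concerned, its parents and its neighbours. The same clocks yield the chain graph intervention formula exactly, under every intervention. Without memory this is impossible unless the chain components are independent. We also determine all families of interventional equilibria near a chain graph model, and show that the result fails for Gaussian variables when rates are bounded.

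KEYWORDS: Chain graph; continuous time Bayesian network; equilibrium; Gibbs sampler; intervention; separation of time scales.

## 1 Introduction

Chain graph models go back to Lauritzen and Wermuth (1989) and Frydenberg (1990). Their standard causal interpretation is due to Lauritzen and Richardson (2002), henceforth LR, who generate a chain graph distribution by running a Gibbs sampler in each chain component, and derive an intervention formula from this construction.

The construction has two loops. The inner loop brings one component to equilibrium while its parents stand still, and the outer loop moves on to the next component. As LR point out, this idealizes a system in which each component settles instantaneously on the time scale separating the components. If the parents keep moving, the children lag behind them.

Later work has kept this idealization or described the effect of dropping it. Teh *et al.* (2026) extend the interpretation to systems with confounding, retaining the two loops. For variables which evolve together, Nodelman *et al.* (2002) observe that the equilibrium of a child depends on the dynamics of its parent, and Plummer (2015) finds a related defect in the 'cut' sampler of OpenBUGS. El-Hay *et al.* (2006) obtain factorizing equilibria for undirected graphs. Boege *et al.* (2024) show that a sparse drift in a diffusion guarantees no conditional independences beyond those implied by marginal ones. Ogburn *et al.* (2020) conjecture, with support from simulations, that chain graphs approximate snapshots of certain slowly evolving networks.

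Here we obtain an exact result with a single loop. We keep the Gibbs updates of LR, run them at all vertices together, and alter only their timing. For this purpose each vertex has a finite memory which no other vertex can read. To our knowledge, exact generation by concurrent local dynamics has not previously been established for general chain graphs.

We first describe the nested process and explain why concurrent systems without memory cannot replace it. We next construct the clocks and prove the main result, Theorem 1. Finally, we examine the need for its assumptions.

## 2 Graphs and Notation

Our terminology follows Lauritzen (1996). Throughout, $\mathcal G$ is a chain graph on $V=\{1,\dots,n\}$, numbered so that each chain component is an interval and arrows point from lower to higher numbers.

The boundary $\mathrm{bd}(v)$ consists of the parents and neighbours of $v$. For $S\subseteq V$ we put $\mathrm{bd}(S)=\bigcup_{v\in S}\mathrm{bd}(v)\setminus S$ and $\bar S=S\cup\mathrm{bd}(S)$. A non-empty set is *connected* if it induces a connected subgraph when directions are ignored.

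The *blocks* of $F\subseteq V$ are the chain components of the induced subgraph $\mathcal G_F$. They form the set $\mathcal B(F)$.

A subset $D$ of $F$ is *ancestral in* $F$ if $\mathrm{bd}(D)\cap F=\emptyset$. Such sets are unions of blocks, and are closed under union and intersection. If $D$ is ancestral in $F$, a subset of $D$ is ancestral in $D$ exactly when it is ancestral in $F$. The smallest ancestral subset of $F$ containing $S$ is $\mathrm{An}_F(S)$.

A block $B$ is *terminal* if $F\setminus B$ is ancestral in $F$. The terminal blocks form the set $\mathcal B^*(F)$. Since the arrows between blocks form no cycle,

$$F=\bigcup_{B\in\mathcal B^*(F)}\mathrm{An}_F(B).\tag{1}$$

Except in Section 6.2, each state space $\mathcal X_v$ is finite with at least two elements, and $\mathcal X=\prod_v\mathcal X_v$.

## 3 Chain Graph Models and Interventions

### 3.1 Factorization

Let $P$ have strictly positive density $f$ and obey the chain graph Markov property for $\mathcal G$. By Theorem 4.1 of Frydenberg (1990),

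$$f(x)=\prod_{\tau\in\mathcal B(V)}f(x_\tau\mid x_{\mathrm{pa}(\tau)}),\tag{2}$$

where each factor is, as a function of $x_\tau$, proportional to a product of potentials $\phi_C(x_C)$ with $C\subseteq\{v\}\cup\mathrm{bd}(v)$ for every $v\in C\cap\tau$.

If $S\subseteq\tau$, any such $C$ which meets $S$ meets just one block $B$ of $S$, and lies in $\bar B$. Hence

$$f(x_S\mid x_{\tau\setminus S},x_{\mathrm{pa}(\tau)})=\prod_{B\in\mathcal B(S)}f(x_B\mid x_{\mathrm{bd}(B)}).\tag{3}$$

A *Gibbs update* at $v$ redraws $x_v$ from $f(x_v\mid x_{\mathrm{bd}(v)})$. By (3), this is the conditional distribution of $x_v$ given the rest of its component and the parents of that component.

### 3.2 The nested process

A *regime* consists of a set $F$ of *free* vertices and values $x_{V\setminus F}$ at which the others are *clamped*. Proposition 6 of LR states that the nested process generates $P$. Their formula (18) gives its output under intervention by replacement, which by (3) has density

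$$f_F(x)=f(x_F\,\|\,x_{V\setminus F})=\prod_{B\in\mathcal B(F)}f(x_B\mid x_{\mathrm{bd}(B)}).\tag{4}$$

Thus $f_V=f$ and $f_F=\prod_{B\in\mathcal B(F)}f_B$.

### 3.3 Coherent families

A *family* $\mathbf q=(q_F)_{F\subseteq V}$ consists of functions on $\mathcal X$ such that $q_F$ is a probability density in $x_F$ for every $x_{V\setminus F}$. We write $\|\mathbf q-\mathbf q'\|$ for the total variation distance, maximized over regimes. A family is *coherent* if, for every $F$,

- **(C1)** $q_F$ depends only on $x_{\bar F}$;
- **(C2)** $\sum_{x_{F\setminus D}}q_F=q_D$ whenever $D$ is ancestral in $F$;
- **(C3)** $q_F=\prod_Dq_D$, where $D$ runs over the connected components of $F$.

The family $\mathbf f=(f_F)$ is coherent. Conditions (C1) and (C3) are immediate, and (C2) follows by summing out the blocks of $F\setminus D$ in reverse order.

## 4 Concurrent Dynamics and the Need for Memory

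### 4.1 Local systems

In a *local system*, vertex $v$ has a state $(x_v,m_v)$, where the *memory* $m_v$ lies in a finite set $\mathcal M_v$. The joint state is a time-homogeneous Markov chain in continuous time. One vertex jumps at a time, and the intensities of the jumps of $v$ depend on the current state only through $(x_v,m_v,x_{\mathrm{bd}(v)})$. This is a continuous time Bayesian network with hidden phases (Nodelman *et al.* 2005).

By uniformization, the system has the same stationary distributions as a program with one loop:

```
Repeat until equilibrium:
    v ← rand(V);
    (x_v, m_v) ← h_v(x_v, m_v, x_bd(v), runif);
Return x.
```

An intervention deletes the jumps of the clamped vertices and fixes their values. The other vertices are not told that this has happened.

The system is *ergodic* if it has exactly one stationary distribution in each regime. It then converges to that distribution from every initial state. The marginal distributions of $x_F$ form its *equilibrium family*.

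**Proposition 1** *The equilibrium family of an ergodic local system is coherent.*

**Proof** The free vertices read only the clamped values in $\mathrm{bd}(F)$, which gives (C1). If $D$ is ancestral in $F$, the vertices of $D$ form a Markov chain with the same intensities as when $D$ alone is free, so uniqueness gives (C2). The connected components of $F$ evolve independently. The product of their stationary distributions is therefore stationary, which gives (C3). □

### 4.2 Systems without memory

Call a local system *memoryless* if every $\mathcal M_v$ is a singleton. Its intensities are otherwise arbitrary.

**Proposition 2** *The family $\mathbf f$ is the equilibrium family of an ergodic memoryless local system if and only if the chain components are mutually independent under $P$.*

**Proof** If the components are independent, Gibbs updates at unit rates give independent ordinary Gibbs samplers on the components. Their equilibrium family is $\mathbf f$.

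Conversely, let $Q_S$ be the intensity matrix of the jumps of vertices in $S$. Let $\tau$ be a component, $D$ the union of the earlier components, and $F=D\cup\tau$. Then $f_F=f(x_D)f(x_\tau\mid x_{\mathrm{pa}(\tau)})$. The regimes with free set $\tau$ give $f_FQ_\tau=0$, and those with free set $F$ give $f_F(Q_D+Q_\tau)=0$. Hence $f_FQ_D=0$.

Since $Q_D$ neither reads nor changes $x_\tau$, each conditional density $f(x_D\mid x_\tau)$ is stationary for $Q_D$. By uniqueness it does not depend on $x_\tau$. □

Even $P$ itself is usually out of reach. Consider the graph $a\to c$ — $d\leftarrow b$ with variables in $\{0,1\}$ and

$$f(a,b,c,d)=f(a)f(b)\phi(a,c)\psi(c,d)\chi(d,b)/Z(a,b),$$

where $\phi,\psi,\chi$, and hence $Z=\phi\psi\chi$, are non-singular positive matrices. Suppose that $f$ is stationary for an ergodic memoryless system with flip intensities $\lambda_v$. Writing $x^v$ for $x$ with coordinate $v$ flipped, we have

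$$\sum_vR_v(x)=0,\qquad R_v(x)=\lambda_v(x^v)f(x^v)/f(x)-\lambda_v(x).$$

Each of $R_b,R_c,R_d$ is free of one of $a,b,c$, so the mixed difference of $R_a$ in these three variables vanishes. As $a$ is autonomous, $\lambda_a(a)f(a)$ is a constant $\kappa>0$. With $\rho_c=\phi(1,c)/\phi(0,c)$ and $\zeta_b=Z(1,b)/Z(0,b)$, we get

$$R_a=\kappa\{(\rho_c/\zeta_b)^{1-2a}-1\}/f(a).$$

Since $\rho_0\ne\rho_1$ and $\zeta_0\ne\zeta_1$, the mixed difference vanishes only if $P(a=1)/P(a=0)=\zeta_0\zeta_1/(\rho_0\rho_1)$. Thus at most one marginal distribution of $a$ is attainable.

### 4.3 An example with one bit

Memory allows a child to compensate for its lag by overshooting. Take $a\to c$ with values $\pm1$ and $f=(1+\rho x_ax_c)/4$, where $|\rho|<1/5$. Gibbs updates at unit rates give correlation $\rho/2$.

Keep the updates of $a$, and give $c$ a bit $m$ which copies $x_a$ at unit rate. At unit rate, redraw $x_c$ with mean $\rho(3x_a-2m)$. In equilibrium all means vanish, $\mathbf E(x_am)=1/2$, and $2\mathbf E(x_ax_c)=\rho(3-1)$. The correlation is therefore $\rho$. If $a$ is clamped, then eventually $m=x_a$, and the equilibrium mean of $x_c$ is $\rho x_a$, as (4) requires.

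In a general graph, lags also distort the joint distribution of distant vertices, and do so differently in each regime. One system must cancel all these errors.

## 5 Self-Timed Gibbs Samplers

### 5.1 The main result

A *self-timed Gibbs sampler* for $P$ is a local system with two kinds of jump. The first changes only the memory $m_v$, which we now call the *clock* of $v$. The second is a Gibbs update of $x_v$, made at a *ringing rate* $r_v(x_v,m_v)>0$.

A clock state is *neutral* if the ringing rate does not depend on $x_v$. A vertex whose clock is neutral is performing ordinary Gibbs sampling at some speed.

**Theorem 1** *Let $P$ be a strictly positive distribution on the finite space $\mathcal X$ which is Markov with respect to the chain graph $\mathcal G$, and let $0<\epsilon<1$. There is an ergodic self-timed Gibbs sampler for $P$ such that:*

(i) *its equilibrium family is exactly $\mathbf f$, so that it generates $P$ and obeys (4) under every intervention;*

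(ii) *in every regime, the equilibrium probability that all free clocks are neutral is at least $1-\epsilon$;*

(iii) *$\log|\mathcal M_v|\le14n^3\log|\mathcal X|$ for every $v$.*

*Moreover, there is an $\eta>0$ such that a family $\mathbf q$ with $\|\mathbf q-\mathbf f\|\le\eta$ is the equilibrium family of an ergodic local system if and only if it is coherent. That system can be taken to be a self-timed Gibbs sampler for $P$ satisfying* (ii) *and* (iii).

The proof has three steps. We show that clocks can approximately carry out any 'plan' based on information from ancestors. We then construct a plan whose parameters move $\mathbf f$ in every coherent direction. Since the actual equilibrium family is exactly coherent, a fixed point argument lets these parameters cancel its error.

### 5.2 Plans

A *plan* specifies finite sets $\mathcal U_v$ of *seeds*, disjoint from the state spaces. For each regime and each choice of seeds $u_F$, it gives every free vertex an *instruction* $y_v\in\mathcal X_v\cup\{*\}$, subject to two conditions:

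- **(P1)** $y_v$ is a function of $(E,u_E,x_{\mathrm{bd}(E)})$, where $E=\mathrm{An}_F(v)$;
- **(P2)** within a block of $F$, either all or none of the instructions equal $*$.

The instruction $*$ asks for ordinary Gibbs sampling, and any other instruction asks the vertex to stay at that value. The planned density is

$$p_F(x\mid u)=\prod_{B\in\mathcal B(F):\,y_B\ne*}1\{x_B=y_B\}\prod_{B\in\mathcal B(F):\,y_B=*}f_B(x).\tag{5}$$

Averaging over seeds with product distribution $\nu=\bigotimes_v\nu_v$ gives the planned family $\mathbf p^\nu$.

### 5.3 Clocks which carry out a plan

A vertex must learn its instruction by watching the values on its boundary. It can do so because the speed of Gibbs updating carries information. Communication by timing is familiar from information theory (Anantharam and Verdú 1996), and the messages below adapt the 'views' of distributed computing (Yamashita and Kameda 1996).

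**Reports.** A *table* assigns to some vertices $w$ an entry in $\mathcal U_w\cup\mathcal X_w$. A *report* is a list $s=(s^0,\dots,s^{n-1})$ of tables. We identify the reports with $1,\dots,N$, where

$$N=\prod_w(1+|\mathcal U_w|+|\mathcal X_w|)^n.$$

The *level* of report $s$ at vertex $v$ is $\ell(v,s)=(v-1)N+s$. The *clamp report* of $(w,\xi)$, for $\xi\in\mathcal X_w$, has every table equal to $\{w\mapsto\xi\}$.

**Clock states.** The clock of $v$ holds a seed $u_v$. For each $w\in\mathrm{bd}(v)$ it also holds a stored report $z_{vw}$ and a *receiver*, which is either idle or in a state $(\xi,i)\in\mathcal X_w\times\{1,\dots,N\}$. Thus

$$|\mathcal M_v|=|\mathcal U_v|\prod_{w\in\mathrm{bd}(v)}N(1+N|\mathcal X_w|).\tag{6}$$

The *current report* $s_v$ is the function of the clock given by

$$s_v^0=\{v\mapsto u_v\},\qquad s_v^k=s_v^0\cup\bigcup_{w\in\mathrm{bd}(v)}z_{vw}^{k-1}\quad(1\le k<n).\tag{7}$$

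Conflicting entries are resolved by a fixed rule which gives priority to $s_v^0$.

Given a regime and seeds, define the *true* reports as follows. A clamped vertex has its clamp report. For free vertices, apply (7) recursively in $k$, with $z_{vw}$ equal to the true report of $w$.

The true table $s_v^k$ then lists the seeds or clamped values of the vertices reachable from $v$ in at most $k$ steps, each step leading from a free vertex to its boundary. Hence the true table $s_v^{n-1}$ records exactly $(E,u_E,x_{\mathrm{bd}(E)})$ for $E=\mathrm{An}_F(v)$, and determines $y_v$ by (P1).

If the current table $s_v^{n-1}$ is the true one for some regime and seeds, let $\hat y_v$ be the corresponding instruction. Otherwise put $\hat y_v=*$.

**Intensities.** Fix constants $0<\delta<1$, $K>1$ and $\beta>0$. The ringing rate is

$$r_v=K^{2\ell(v,s_v)}\kappa_v(x_v),\qquad\kappa_v(x_v)=\begin{cases}\delta&\text{if }x_v=\hat y_v,\\1&\text{otherwise.}\end{cases}\tag{8}$$

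The clock is therefore neutral when $\hat y_v=*$. The seed is redrawn from $\nu_v$ at rate $\beta$, and the receiver for $w$ moves as follows.

(a) If idle, it wakes at rate 1 and enters state $(x_w,N)$.

(b) In state $(\xi,i)$, its stage ends at rate $K^{2\ell(w,i)-1}$. If $i>1$, it enters $(\xi,i-1)$. If $i=1$, it stores the clamp report of $(w,\xi)$ as $z_{vw}$ and becomes idle.

(c) In state $(\xi,i)$, while $x_w\ne\xi$, it stores report $i$ as $z_{vw}$ and becomes idle at rate $K^{2nN+1}$.

In effect, the receiver measures the order of magnitude of the time until $x_w$ changes.

**Proposition 3** *For every plan and every $\eta>0$, there are $\delta,K,\beta$ such that the following holds for all strictly positive product distributions $\nu$. The sampler is ergodic, the free seeds have distribution $\bigotimes_{v\in F}\nu_v$ in equilibrium, and the equilibrium family $\mathbf q^\nu$ satisfies $\|\mathbf q^\nu-\mathbf p^\nu\|\le\eta$. Furthermore, $\mathbf q^\nu$ is continuous in $\nu$.*

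The proof is in the appendix.

### 5.4 Coordinates for coherent families

We use coordinates indexed by connected sets, in the spirit of Drton and Richardson (2008). For connected $D$, let $\mathcal H_D$ be the space of functions $h$ of $x_{\bar D}$ such that

$$\sum_{x_B}h=0\quad\text{for every }B\in\mathcal B^*(D).$$

Let $\Pi_D$ be the orthogonal projection of $\mathbb R^{\mathcal X}$ onto $\mathcal H_D$. For any family $\mathbf q$, put

$$\Gamma(\mathbf q)=\big(\Pi_D(q_D-f_D)\big)_{D\text{ connected}}.$$

**Lemma 1** *The map $\Gamma$ is injective on coherent families.*

**Proof** Suppose that $\Gamma(\mathbf q)=\Gamma(\mathbf q')$. We show $q_D=q'_D$ by induction on $|D|$, starting from $q_\emptyset=q'_\emptyset=1$. For disconnected $D$, use (C3). For connected $D$ and terminal $B$, (C2) gives

$$\sum_{x_B}(q_D-q'_D)=q_{D\setminus B}-q'_{D\setminus B}=0.$$

With (C1), this places $q_D-q'_D$ in $\mathcal H_D$. Its projection onto that space is zero, so it vanishes. □

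**Lemma 2** *The space $\mathcal H_D$ has a basis of functions of the form*

$$h=\prod_{B\in\mathcal B(D)\setminus\mathcal B^*(D)}f_B\prod_{B\in\mathcal B^*(D)}g_B,\tag{9}$$

*where $g_B$ depends only on the variables in $\overline{\mathrm{An}_D(B)}$, $\sum_{x_B}g_B=0$, and $|g_B|\le f_B$.*

**Proof** Let $W$ be $\bar D$ with the terminal blocks removed. Then $\mathcal H_D$ is the tensor product of the space of all functions of $x_W$ with the spaces of zero-sum functions of the terminal $x_B$. It is thus spanned by functions $1\{x_W=z_W\}\prod_Be_B(x_B)$ with $\sum_{x_B}e_B=0$.

By (1), the sets $W_B=W\cap\overline{\mathrm{An}_D(B)}$ cover $W$. Take $g_B$ to be a small positive multiple of $1\{x_{W_B}=z_{W_B}\}e_B(x_B)$. The first product in (9) is a positive function of $x_W$ alone, so (9) is a positive multiple of the given spanning function. Now extract a basis. □

List these bases, over all connected $D$, as $(h_j)_{j\in\mathcal J}$, with associated sets $D_j$ and factors $g_{j,B}$. We regard $\Gamma$ as taking values in $\mathbb R^{\mathcal J}$. Note that $|\mathcal J|\le2^n|\mathcal X|\le|\mathcal X|^2$.

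### 5.5 A plan which can cancel any small error

We produce the perturbation $h_j$ by random signs held at common ancestors. A related use of hidden variables to fill out a tangent space appears in Evans (2018).

**Trees.** Fix $j$, and join two terminal blocks of $D_j$ if their sets $\mathrm{An}_{D_j}(B)$ intersect. The resulting graph is connected. Otherwise (1) would split $D_j$ into two disjoint non-empty ancestral sets, and no edge could join these.

Choose a rooted spanning tree. For each tree edge $\{B,B'\}$, choose a *holder* in $\mathrm{An}_{D_j}(B)\cap\mathrm{An}_{D_j}(B')$. Also choose a vertex $v_j$ in the root block.

**Seeds.** Let $\gamma=\epsilon/n$ and $\theta\in[-1/2,1/2]^{\mathcal J}$. The seed of $v$ contains an index $i_v$, which is 0 with probability $1-\gamma$ and is otherwise uniform on $\mathcal J$. If $i_v=j\in\mathcal J$, the seed also contains the following independent items:

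- a fair sign for each edge of tree $j$ which is held by $v$;
- if $v=v_j$, a sign with mean $\theta_j$;
- if $v$ is the first vertex of a block of $D_j$, a uniform variable on $(0,1)$, which will be made discrete below.

For a terminal block $B$ of $D_j$, let $\sigma_{j,B}$ be the product of the signs of the tree edges at $B$, multiplied by the sign with mean $\theta_j$ if $B$ is the root. It is defined whenever all vertices of $\mathrm{An}_{D_j}(B)$ have index $j$.

**Instructions.** A free vertex $v$ is *engaged in* $j$ if $\mathrm{An}_F(v)$ is an ancestral subset of $D_j$ and all its members have index $j$. In that case every member of $\mathrm{An}_F(v)$ is engaged in $j$. The set $O_j$ of such vertices is therefore ancestral in both $F$ and $D_j$. The sets $O_j$ are disjoint, and we write $O$ for their union.

Vertices outside $O$ receive the instruction $*$. The blocks $B$ of $O_j$ receive instructions $y_B$ in turn, parents first, drawn from the kernels

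$$\begin{cases}f_B+\sigma_{j,B}\,g_{j,B}&\text{if }B\in\mathcal B^*(D_j),\\f_B&\text{otherwise.}\end{cases}\tag{10}$$

The kernels are evaluated at the earlier instructions and the clamped values. By Lemma 2 they are probability densities in $y_B$, and involve only variables in $\overline{\mathrm{An}_F(B)}$. Each draw inverts the cumulative distribution function at the uniform variable of the first vertex of $B$. Conditions (P1) and (P2) follow.

Given $j$ and $B$, the cumulative probabilities in (10) divide $(0,1)$ into at most $2|\mathcal X|$ intervals of positive length. The seed need only record the interval containing its uniform variable. Since a seed has at most $n$ signs,

$$|\mathcal U_v|\le1+|\mathcal J|\,2^n\,2|\mathcal X|\le|\mathcal X|^6.\tag{11}$$

The plan does not depend on $\theta$. The seed distribution does, and it is strictly positive and continuous in $\theta$. Write $\mathbf p^\theta$ for the planned family.

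**Lemma 3** *The map $\theta\mapsto\mathbf p^\theta$ is polynomial, $\mathbf p^0=\mathbf f$, and the derivative $M$ of $\theta\mapsto\Gamma(\mathbf p^\theta)$ at 0 is invertible.*

**Proof** Given the indices and signs, the average of (5) is $f_{F\setminus O}$ times the product of the kernels (10). We next average over the signs, which are independent for different $j$.

Expand the product over the blocks of $O_j$. A term in the expansion contains $\prod_{B\in S}\sigma_{j,B}$ for some set $S$ of terminal blocks of $D_j$ lying in $O_j$. If $S$ is a non-empty proper subset of $\mathcal B^*(D_j)$, some tree edge has exactly one end in $S$. Its fair sign occurs once, so the term has mean zero.

By (1), the case $S=\mathcal B^*(D_j)$ occurs exactly when $O_j=D_j$. Every fair sign then occurs twice, and the term has mean $\theta_jh_j$. Consequently

$$p_F^\theta=\mathbf E\Big[f_{F\setminus O}\prod_j\big(f_{O_j}+\theta_jh_j1\{O_j=D_j\}\big)\Big],\tag{12}$$

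where the expectation is over the indices, whose distribution does not involve $\theta$.

This is a polynomial, equal to $f_F$ at $\theta=0$. Now $O_j=D_j$ exactly when $D_j$ is an ancestral subset of $F$ and all its vertices have index $j$. Hence

$$\frac{\partial p_F^\theta}{\partial\theta_j}\Big|_{\theta=0}=\begin{cases}(\gamma/|\mathcal J|)^{|D_j|}\,h_j\,f_{F\setminus D_j}&\text{if }D_j\text{ is an ancestral subset of }F,\\0&\text{otherwise.}\end{cases}$$

The derivative vanishes unless $D_j\subseteq F$, and is a positive multiple of $h_j$ when $F=D_j$. If $\mathcal J$ is ordered by $|D_j|$, then $M$ is triangular with positive diagonal. □

### 5.6 Exact equilibrium

The last step uses Brouwer's theorem to pass from approximate to exact attainability, a standard device in control theory.

**Proof of Theorem 1** Let $|\cdot|$ denote the maximum norm. By Lemma 3, there is a $\theta_0\in(0,1/2]$ such that

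$$|\theta-M^{-1}\Gamma(\mathbf p^\theta)|\le\theta_0/3\quad\text{whenever }|\theta|\le\theta_0.$$

Since $\Gamma$ is affine, we can choose $\eta>0$ so that $\|\mathbf q-\mathbf q'\|\le\eta$ implies $|M^{-1}\{\Gamma(\mathbf q)-\Gamma(\mathbf q')\}|\le\theta_0/3$.

Apply Proposition 3 with this $\eta$ to the plan of Section 5.5. We obtain ergodic samplers whose equilibrium families $\mathbf q^\theta$ are continuous in $\theta$ and satisfy $\|\mathbf q^\theta-\mathbf p^\theta\|\le\eta$.

Let $\mathbf q$ be coherent with $\|\mathbf q-\mathbf f\|\le\eta$, and define $\Psi(\theta)=\theta-M^{-1}\{\Gamma(\mathbf q^\theta)-\Gamma(\mathbf q)\}$. As $\Gamma(\mathbf f)=0$,

$$\Psi(\theta)=\{\theta-M^{-1}\Gamma(\mathbf p^\theta)\}+M^{-1}\{\Gamma(\mathbf p^\theta)-\Gamma(\mathbf q^\theta)\}+M^{-1}\{\Gamma(\mathbf q)-\Gamma(\mathbf f)\}.$$

On the cube $|\theta|\le\theta_0$, each term has norm at most $\theta_0/3$. Thus $\Psi$ maps the cube continuously into itself, and has a fixed point $\theta^*$. At this point $\Gamma(\mathbf q^{\theta^*})=\Gamma(\mathbf q)$. The family $\mathbf q^{\theta^*}$ is coherent by Proposition 1, so Lemma 1 gives $\mathbf q^{\theta^*}=\mathbf q$.

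Taking $\mathbf q=\mathbf f$ proves (i). The necessity of coherence is Proposition 1.

For (ii), the entry for $v$ in its current report is always its own seed. Hence $i_v=0$ implies $\hat y_v=*$, and some clock is non-neutral with probability at most $n\gamma=\epsilon$.

For (iii), (11) gives $N\le|\mathcal X|^{7n^2}$. Then (6) gives $|\mathcal M_v|\le|\mathcal X|^{6+(n-1)(14n^2+2)}\le|\mathcal X|^{14n^3}$. □

## 6 Scope of the Construction

### 6.1 Other Markov properties

If the updates need not be Gibbs updates for the target distribution, the factorization within components can be dropped.

**Corollary 1** *For each connected subset $B$ of a chain component, let $k_B(x_B\mid x_{\mathrm{bd}(B)})$ be any strictly positive kernel. Then the functions $k_F=\prod_{B\in\mathcal B(F)}k_B$ form the equilibrium family of an ergodic local system.*

**Proof** This family is coherent, for the same reasons as $\mathbf f$. Replace $f$ by $k$ throughout Sections 5.4 and 5.5. Modify the plan so that the blocks outside $O$ also receive values as instructions. These are drawn in turn from $k_B$, given the instructions and clamped values on $\mathrm{bd}(B)$, using a further discretized uniform variable in the seed of the first vertex of $B$.

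Conditions (P1) and (P2) still hold, as does (12) with $k$ in place of $f$. No instruction now equals $*$, so (5) does not involve $P$. We may therefore apply Proposition 3 with $P$ uniform, and the fixed point argument is unchanged. □

In particular, every strictly positive distribution of the form (2) is an exact equilibrium of a local system on $\mathcal G$. This includes the positive distributions obeying the alternative Markov property of Andersson *et al.* (2001).

### 6.2 A speed limit

Consider $a\to c$ with arbitrary state and memory spaces, and with $P$ not necessarily positive. Let $P_a$ be the marginal distribution of $X_a$, and let $\alpha$ be the supremum of the total masses of measures $\mu$ such that $P_a\otimes\mu\le P$. For positive distributions on finite spaces, $\alpha=\sum_{x_c}\min_{x_a}f(x_c\mid x_a)$.

**Proposition 4** *Suppose that a self-timed Gibbs sampler for $P$ has bounded intensities, ringing rates at most $R$, and a stationary distribution with marginal $P$. Then $0<\mathbf E\,r_a\le2R\alpha$.*

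**Proof** Put $\mu(C)=\mathbf E[r_a1\{X_c\in C\}]$, and let $S\subseteq\mathcal X_a\times\mathcal X_c$ be measurable. In equilibrium, updates starting in $S$ and updates ending in $S$ have the same mean rate. The former rate is at most $2RP(S)$. Updates of $a$ alone contribute $(P_a\otimes\mu)(S)$ to the latter. Hence $P_a\otimes\mu\le2RP$, and $\mu$ has total mass $\mathbf E\,r_a>0$. □

The largest ringing rate must therefore be at least $1/(2\alpha)$ times the smallest. No bound on this ratio can hold for all $P$ in Theorem 1.

If $X_c=X_a$ is a fair bit, then $\alpha=0$. The same holds for a correlated bivariate Gaussian, since $\mu([-k,k])\le P(|X_c|\le k\mid X_a>z)\to0$ as $z\to\infty$. Thus neither positivity nor finiteness of the state spaces can simply be omitted, even with unlimited memory.

## 7 Discussion

### 7.1 Nested versus concurrent generation

The process of LR applies to general state spaces and uses no memory, but freezes each component before starting its children. On finite state spaces, Theorem 1 reaches the same conclusions from the same updates while every free variable keeps moving. Proposition 2 shows that memory is then unavoidable as soon as any two components are dependent.

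### 7.2 Tuning

Theorem 1 is an existence result. Our rates are finite but very unequal, and the seed distributions are tuned to $P$ through a fixed point. By the last part of the theorem, samplers of the same kind also generate every nearby coherent family, whether or not it is Markov. Locality alone therefore gives no reason to expect the chain graph independences in a particular application. We do not know how far the memory bound can be reduced.

### 7.3 Summary

For positive distributions on finite spaces, a chain graph model and its entire intervention calculus are exact equilibrium properties of one local ergodic process. The bias caused by updating all components together can be removed through the timing of the updates alone.

## References

Anantharam, V. and Verdú, S. (1996). Bits through queues. *IEEE Transactions on Information Theory*, **42**, 4–18.

Andersson, S. A., Madigan, D., and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scandinavian Journal of Statistics*, **28**, 33–85.

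Boege, T., Drton, M., Hollering, B., Lumpp, S., Misra, P., and Schkoda, D. (2024). Conditional independence in stationary diffusions. arXiv:2408.00583.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B*, **70**, 287–309.

El-Hay, T., Friedman, N., Koller, D., and Kupferman, R. (2006). Continuous time Markov networks. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6838.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, **46**, 2623–56.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics*, **17**, 333–53.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press, Oxford.

Lauritzen, S. L. and Richardson, T. S. (2002). Chain graph models and their causal interpretations (with discussion). *Journal of the Royal Statistical Society, Series B*, **64**, 321–61. Numbering refers to the version of August 9, 2001.

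Lauritzen, S. L. and Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics*, **17**, 31–57.

Nodelman, U., Shelton, C. R., and Koller, D. (2002). Continuous time Bayesian networks. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.0591.

Nodelman, U., Shelton, C. R., and Koller, D. (2005). Expectation maximization and complex duration distributions for continuous time Bayesian networks. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1402.

Ogburn, E. L., Shpitser, I., and Lee, Y. (2020). Causal inference, social networks and chain graphs. *Journal of the Royal Statistical Society, Series A*, **183**, 1659–76.

Plummer, M. (2015). Cuts in Bayesian graphical models. *Statistics and Computing*, **25**, 37–43.

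Teh, K. Z., Sadeghi, K., and Soo, T. (2026). Interpretable causal graphical models for equilibrium systems with confounding. arXiv:2603.24859.

Yamashita, M. and Kameda, T. (1996). Computing on anonymous networks, Part I. *IEEE Transactions on Parallel and Distributed Systems*, **7**, 69–89.

## Appendix: Limiting Behaviour of the Clocks

Fix a plan, a regime and $\delta$. The joint state space of variables and clocks is finite, and does not depend on $\delta$, $K$, $\beta$ or $\nu$. For seeds $u$, with true instructions $y_v$, define the kernels

$$\pi_B(x_B\mid x_{\mathrm{bd}(B)})\propto f_B(x)\,\delta^{-\#\{v\in B:\,x_v=y_v\}},$$

and put $\pi^{u,\delta}=\prod_{B\in\mathcal B(F)}\pi_B$. By (P2) and positivity,

$$\pi^{u,\delta}\to p_F(\cdot\mid u)\quad\text{as }\delta\to0.\tag{13}$$

**Lemma 4** *Hold the clocks fixed, with seeds $u$ and true current reports. For any $t>0$ and any initial values, the distribution of $X_F(t)$ tends to $\pi^{u,\delta}$ as $K\to\infty$.*

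**Proof** Let $F_1,\dots,F_p$ be the non-empty intersections of $F$ with the chain components, in order. Put $\pi_i=\prod_{B\subseteq F_i}\pi_B$ and $F_{<i}=F_1\cup\dots\cup F_{i-1}$.

Let $\ell$ be the smallest level in $F_i$, and put $\Delta=K^{1-2\ell}$, which is less than $t$ for large $K$. Vertices in $F_{<i}$ have levels at most $\ell-1$. The probability that any of them rings in $[t-\Delta,t]$ is therefore at most $n/K$. Except on this event, $X_{F_i}$ can be coupled with the process in which $X_{F_{<i}}$ is frozen at time $t-\Delta$.

That process has generator $\sum_{v\in F_i}K^{2\ell(v,s_v)}G_v$, where $G_v$ makes a Gibbs update at rate $\kappa_v(x_v)$. Each $G_v$ is reversible with respect to $\pi_i$, because $\pi_i\propto f_{F_i}/\prod_{w\in F_i}\kappa_w(x_w)$. Also, $\sum_vG_v$ is irreducible.

The Dirichlet form of the process is at least $K^{2\ell}$ times that of $\sum_vG_v$. Its spectral gap is thus at least $c_1K^{2\ell}$, and its distance from $\pi_i$ after time $\Delta$ is at most $c_2e^{-c_1K}$. The constants $c_1,c_2>0$ do not depend on $K$, and can be chosen to serve all the finitely many boundary values.

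It follows that the distribution of $X_{F_{<i}\cup F_i}(t)$ differs by $o(1)$ from that of $X_{F_{<i}}(t)$ multiplied by the kernel $\pi_i$. Induction on $i$ gives the result. □

**Lemma 5** *Put $\beta=0$, fix $T>0$, and start the sampler from any state with seeds $u$. As $K\to\infty$, the total variation distance between the distribution of $X_F(T)$ and $\pi^{u,\delta}$ has upper limit at most $n^3e^{-T/n}$.*

**Proof** First consider a single reading. The receiver at $v$ for $w$ has just woken, and all other receivers are idle and remain so. If $w$ is clamped, the receiver stores its clamp report.

If $w$ is free, its clock is constant during the reading. Put $\ell=\ell(w,s_w)$. Whatever the other variables do, $x_w$ changes with intensity between $c_3K^{2\ell}$ and $K^{2\ell}$, where $c_3=\delta\min_xf(x_w\mid x_{\mathrm{bd}(w)})>0$. The receiver stores $s_w$ unless one of three things happens.

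- The value $x_w$ changes during a stage $i>s_w$. Each such stage ends at rate at least $K^{2\ell+1}$, so this has probability at most $N/K$.
- Stage $s_w$ ends before $x_w$ changes. This has probability at most $1/(c_3K)$.
- After the first change in stage $s_w$, the stage ends or $w$ rings before move (c) occurs. These competing intensities total at most $2K^{2nN}$, so this has probability at most $2/K$.

Thus the reading is correct with probability $1-O(1/K)$. Moreover, any active receiver becomes idle within expected time $N/K$.

Now generate the wake-up signals by independent unit Poisson processes, ignoring signals sent to an active receiver. Divide $[0,T]$ into $n$ equal intervals. There are at most $n^2$ receivers. Except with probability at most $n^3e^{-T/n}$, each is sent a signal in each interval.

Condition on such a set of signal times. Almost surely they are finite in number, distinct, and interior to $[0,T]$. Let $T'$ be midway between the last signal and $T$, or $T/2$ if there are no receivers. Applying the estimates above successively, we see that with probability tending to one all receivers are idle just before every signal and at $T'$, and all readings begun by these signals are correct.

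On this event the reports become true one table at a time. The tables $s_v^0$ are always true. Suppose that tables $0,\dots,k-1$ of all free vertices are true from the first signal of interval $k$ onwards. Every reading from then on stores a report whose tables $0,\dots,k-1$ are true. Once the readings of interval $k$ are complete, (7) shows that tables $0,\dots,k$ are true and remain so.

By induction, all current reports are true at $T'$. The clocks do not move in $[T',T]$, so Lemma 4 applies to each of the finitely many possible states at $T'$. The conditional distribution of $X_F(T)$ therefore tends to $\pi^{u,\delta}$. Bounded convergence over the signal times gives the stated bound. □

**Proof of Proposition 3** Let $\nu$ be strictly positive and $\beta>0$. From any state, the following sequence has positive probability. The free variables and seeds are first moved to prescribed values. With these unchanged, each receiver then runs out its remaining stages, wakes, and runs through all its stages again. The resulting state does not depend on the initial one.

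There is thus a single closed class, and a unique stationary distribution. The generator is continuous in $\nu$, and limits of stationary distributions are stationary for the limiting generator. Compactness and uniqueness now give continuity of $\mathbf q^\nu$. The seeds evolve autonomously and independently, so their stationary distribution is $\bigotimes_{v\in F}\nu_v$.

We choose the constants in the following order.

1. By (13), choose $\delta$ so that $\pi^{u,\delta}$ is within $\eta/3$ of $p_F(\cdot\mid u)$ for all regimes and seeds.
2. Choose $T$ with $n^3e^{-T/n}<\eta/3$.
3. Choose $K$ so that the distance in Lemma 5 is at most $\eta/3$ for all regimes and initial states, of which there are finitely many.
4. Put $\beta=\eta/(3nT)$.

None of these choices involves $\nu$.

Start the sampler in equilibrium, so that $X_F(T)$ has density $q_F^\nu$. Except with probability at most $n\beta T=\eta/3$, no seed is redrawn in $[0,T]$, and the sampler agrees with a copy having $\beta=0$. Given the initial state, that copy is within $2\eta/3$ of $p_F(\cdot\mid u)$ at time $T$. Averaging over the initial state, whose seeds have distribution $\bigotimes_{v\in F}\nu_v$, gives $\|\mathbf q^\nu-\mathbf p^\nu\|\le\eta$. □
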